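# A SHORT PROOF OF THE COMPLEXITY OF QUADRATIC REGULARIZATION WITH CUBIC DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgin and Martínez proved that their quadratically regularized Newton method with a cubic descent test has worst-case complexity $O(\varepsilon_g^{-3/2}+\varepsilon_{\rm H}^{-3})$. We give a short, self-contained proof for the same algorithm, under the same Taylor-remainder assumption and with constants that are no larger. The proof treats the method as backtracking on a single scalar. The iteration bounds need no further assumption. The evaluation bounds hold if either the Hessians at the iterates are bounded, as originally assumed, or the objective is bounded below. We also make one necessary correction: when the original iteration bound equals zero, it must be replaced by one.

**Key words.** Regularized Newton method, cubic descent, backtracking, worst-case complexity.

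**AMS subject classifications.** 90C30, 65K05, 49M37, 90C60.

## 1. Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$ be twice continuously differentiable, not necessarily convex, and consider the problem

$$\text{Minimize } f(x). \tag{1}$$

Given $\varepsilon_g,\varepsilon_{\rm H}>0$, we ask how much work is needed to reach a point where the gradient has norm at most $\varepsilon_g$ and the Hessian has no eigenvalue below $-\varepsilon_{\rm H}$.

If $f$ is bounded below and has a Lipschitz Hessian, cubic regularization needs $O(\varepsilon_g^{-3/2}+\varepsilon_{\rm H}^{-3})$ iterations [2, 3, 9]. The trust-region method of Curtis, Robinson, and Samadi [5] attains the same order. Birgin and Martínez [1] attained it with quadratically regularized Newton steps, accepted when they reduce $f$ by at least $\alpha\|s\|^3$. Their main result is Theorem 5.1 of [1], together with the evaluation count that follows it.

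The proof in [1], the only one we know for that algorithm, rests on seven lemmas in its sections 4 and 5. It identifies trial steps with global minimizers of cubic models and treats null steps separately. It then bounds the accepted step by a separate argument at each of six exits, and analyzes three inner loops one by one.

The closest later work is the framework of Curtis, Robinson, and Samadi [6], which is organized around the ratio of the regularization parameter to the step norm. Our section 2 uses the same reasoning as their Lemmas 3.9–3.11. That reasoning goes back to the analysis of adaptive cubic regularization [2, 3], and the ratio is also central in [5, 7]. The hypotheses of [6] include a Lipschitz gradient and bounded, nonzero gradients at the iterates, none of which is assumed in [1]. A very concise analysis following lecture notes of Ye appears in [4, section 2.5]. It concerns a different method, which must know the Lipschitz constant and the tolerance.

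In this paper we show that the entire step computation of [1], hard case included, is backtracking on that ratio. The proof consists of three facts:

1. A rejected trial has a ratio below a fixed threshold.
2. Apart from fixed starting values, a ratio exceeds its predecessor by at most a fixed factor.
3. Within each loop, the ratios dominate a geometric sequence.

The first two facts bound the number of iterations, and the first and third bound the work per iteration. Only the first involves the smoothness of $f$. The other two are checked together in one pass through the algorithm. Cubic models, the six exit arguments, and the lemma on null steps are no longer needed, and no result is imported from [1] or elsewhere.

Section 2 analyzes a model backtracking algorithm. Section 3 states the method of [1], and section 4 shows that it fits the model. The main theorem is proved in section 5, and section 6 contains final remarks.

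**Notation.** The norm is Euclidean, $[a]_+=\max\{a,0\}$, and $A^\dagger$ is the pseudoinverse of $A$. We write $g^k=\nabla f(x^k)$ and $H^k=\nabla^2f(x^k)$. The smallest eigenvalue of $H^k$ is $\lambda_{1,k}$, and $\sigma_k=[-\lambda_{1,k}]_+$. Within a single iteration we drop the index $k$.

## 2. Model algorithm

A *trial* at the iterate $x$ is a pair $(s,\rho)\in\mathbb{R}^n\times[0,\infty)$ such that

$$(H+\lambda I)s=-g\quad\text{and}\quad H+\lambda I\succeq0,\qquad\text{where }\lambda=3\rho\|s\|. \tag{2}$$

We call $\rho$ its *ratio*; the factor 3 matches the scaling in [1]. The trial is *accepted* if

$$f(x+s)\le f(x)-\alpha\|s\|^3, \tag{3}$$

and *rejected* otherwise. We denote by $\rho^-$ the ratio of the preceding trial of the same iteration, with $\rho^-=0$ if there is none.

**Algorithm 2.1.** Take $x^0\in\mathbb{R}^n$, $\alpha>0$, and $M>0$. For $k=0,1,\dots$ do the following.

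**Step 1.** Generate trials at $x^k$ until one is accepted, each of them obeying

$$\rho\le\max\{M,\,10,\,1000\rho^-\}. \tag{4}$$

**Step 2.** Call the accepted increment $s^k$ and put $x^{k+1}=x^k+s^k$.

Our smoothness assumption is that of [1]. It holds, for instance, when $\nabla^2f$ is Lipschitz continuous with constant $2L$.

**Assumption A1.** *There is $L>0$ such that, at every iterate $x$, every trial increment $s$ that is generated satisfies*

$$f(x+s)\le f(x)+g^Ts+\tfrac12s^THs+L\|s\|^3\quad\text{and}\quad\|\nabla f(x+s)-g-Hs\|\le L\|s\|^2.$$

The following lemma is the only place where this assumption is used.

**Lemma 2.1.** *Under Assumption A1, every generated trial satisfies*

$$f(x)-f(x+s)\ge(\tfrac32\rho-L)\|s\|^3,\qquad\|\nabla f(x+s)\|\le(3\rho+L)\|s\|^2,\qquad\sigma\le3\rho\|s\|. \tag{5}$$

*In particular, every rejected trial has $\rho<\kappa:=\frac23(L+\alpha)$.*

*Proof.* By (2),

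$$g^Ts+\tfrac12s^THs=-\tfrac12s^T(H+\lambda I)s-\tfrac12\lambda\|s\|^2\le-\tfrac32\rho\|s\|^3$$

and $\|g+Hs\|=\lambda\|s\|=3\rho\|s\|^2$. Inserting these in Assumption A1 gives the first two inequalities. The third holds because $\lambda\ge0$ and $H+\lambda I\succeq0$. If $\rho\ge\kappa$, the first inequality implies (3). ∎

We now fix the constants

$$\gamma_{\rm H}=\max\{3M,\,30,\,2000(L+\alpha)\},\qquad\gamma_g=\gamma_{\rm H}+L.$$

They satisfy the bounds (26) and (27) of [1], where 3000 appears in place of 2000. Given $f_{\min}\in\mathbb{R}$ and $\varepsilon_g,\varepsilon_{\rm H}>0$, define

$$K_g=\{k: f(x^k)>f_{\min},\ \|g^{k+1}\|>\varepsilon_g\},\qquad B_g=\frac{f(x^0)-f_{\min}}{\alpha(\varepsilon_g/\gamma_g)^{3/2}},$$

$$K_{\rm H}=\{k: f(x^k)>f_{\min},\ \lambda_{1,k}<-\varepsilon_{\rm H}\},\qquad B_{\rm H}=\frac{f(x^0)-f_{\min}}{\alpha(\varepsilon_{\rm H}/\gamma_{\rm H})^{3}}.$$

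**Theorem 2.1.** *Suppose that Assumption A1 holds and that every iteration of Algorithm 2.1 terminates. Then, for all $k$,*

$$\|g^{k+1}\|\le\gamma_g\|s^k\|^2,\qquad\sigma_k\le\gamma_{\rm H}\|s^k\|, \tag{6}$$

$$f(x^k)-f(x^{k+1})\ge2\alpha\max\left\{(\|g^{k+1}\|/\gamma_g)^{3/2},\ (\sigma_k/\gamma_{\rm H})^3\right\}. \tag{7}$$

*Moreover,*

$$|K_g|\le\max\{1,\lfloor B_g\rfloor\},\qquad|K_{\rm H}|\le\max\{1,\lfloor B_{\rm H}\rfloor\}. \tag{8}$$

*Proof.* Consider the accepted trial of iteration $k$. Its predecessor, if there is one, was rejected, so $\rho^-<\kappa$. Hence (4) gives $3\rho\le\gamma_{\rm H}$, and (5) gives (6).

If $\frac32\rho-L\ge2\alpha$, then (7) follows from (5) and (6). Otherwise $3\rho+L<4(L+\alpha)\le\gamma_{\rm H}/2$. In that case (5) gives (6) with both constants halved, and (7) follows from (3).

Now take $m\ge1$ indices in $K_g$. The values $f(x^k)$ never increase, and at the largest of these indices the value is still above $f_{\min}$. Summing (7) over the other $m-1$ indices therefore gives $2(m-1)<B_g$. If $B_g<2$, then $m=1$. If $B_g\ge2$, then $m<1+B_g/2\le B_g$. The same argument applies to $K_{\rm H}$. ∎

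The factor 2 in (7) serves only to obtain the floors in (8). With ceilings in their place, the second paragraph of the proof could be omitted.

## 3. Implementable algorithm

We now state Algorithm 3.1–3.2 of [1] in terms of ratios. At the current iterate let $A=H+\sigma I\succeq0$. For $\mu>0$ and $g\ne0$, put

$$s(\mu)=-(A+\mu I)^{-1}g,\qquad\rho(\mu)=\frac{\sigma+\mu}{3\|s(\mu)\|}.$$

If $g\in\operatorname{range}A$, put $s(0)=-A^\dagger g$ and $\rho(0)=\sigma/(3\|s(0)\|)$, where $0/0=0$ and $\sigma/0=\infty$ for $\sigma>0$. If $g\notin\operatorname{range}A$, put $\rho(0)=0$.

To *try* $(s,\rho)$ means to evaluate $f(x+s)$ and, if (3) holds, to end the iteration at once with $x^{k+1}=x^k+s$.

**Algorithm 3.1.** Take $x^0\in\mathbb{R}^n$, $\alpha>0$, and $M>0$. For $k=0,1,\dots$ do the following at $x=x^k$.

**Step 1.** If $g\notin\operatorname{range}A$, go to Step 4.

**Step 2.** If $\rho(0)>M$, choose a unit vector $q$ with $Aq=0$ and run this loop. For $r=M,2M,4M,\dots$, as long as $r\le\rho(0)$, try $(s(0)+tq,\,r)$, where $t\ge0$ is such that $\|s(0)+tq\|=\sigma/(3r)$.

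**Step 3.** Try $(s(0),\rho(0))$.

**Step 4.** Set $r\leftarrow\max\{0.1,\rho(0)\}$. Choose $\mu>0$ with $r\le\rho(\mu)\le100r$, try $(s(\mu),\rho(\mu))$, and set $r\leftarrow10\rho(\mu)$. Repeat these last three operations until $\mu\ge0.1$.

**Step 5.** Repeatedly set $\mu\leftarrow2\mu$ and try $(s(\mu),\rho(\mu))$.

Only the notation differs from [1]. Our Steps 1–2, 3, 4, and 5 are Steps 1–3, 4, 5, and 6 of Algorithm 3.2 there, with their substeps. In the hard case, [1] halves the norm of the trial increment while this norm is at least $2\|s(0)\|$. That is the same as doubling $r$ while $2r\le\rho(0)$. The two descriptions thus test the same increments in the same order.

## 4. Well-definiteness results

Neither lemma of this section needs Assumption A1. The first shows that the required choices exist; its continuity argument is the one in [1, Lemma 4.1].

**Lemma 4.1.** *Every instruction reached by Algorithm 3.1 can be executed, and every pair that is tried satisfies (2).*

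*Proof.* In Step 2, $\rho(0)>M$ forces $\sigma>0$, so $A$ is singular and $q$ exists. Since $r\le\rho(0)$ means $\|s(0)\|\le\sigma/(3r)$, a suitable $t$ exists. Step 3 is reached only if $\rho(0)<\infty$. In both steps, (2) holds with $\lambda=\sigma$.

If $g=0$, then $s(0)=0$ passes the test (3), so Step 4 is reached only when $g\ne0$. Then $\rho(\cdot)$ is continuous on $(0,\infty)$, and it tends to infinity with $\mu$ because $\|s(\mu)\|\le\|g\|/\mu$. As $\mu\downarrow0$ it tends to $\rho(0)$: indeed, $s(\mu)\to s(0)\ne0$ if $g\in\operatorname{range}A$, and $\|s(\mu)\|\to\infty$ otherwise. Throughout Step 4 we have $\rho(0)<100r$, so $\rho(\mu)=100r$ for some $\mu>0$. In Steps 4 and 5, (2) holds with $\lambda=\sigma+\mu$. ∎

The second lemma bounds the ratios from both sides. Let

$$c(\sigma)=\frac{\min\{M,0.1\}}{1+10\sigma}.$$

**Lemma 4.2.** *Every trial of Algorithm 3.1 satisfies (4). Moreover, within one execution of Step 2, 4, or 5, the trial numbered $j=0,1,\dots$ has ratio $\rho\ge2^jc(\sigma)$.*

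*Proof.* In Step 2, $\rho=2^jM$, which equals $M$ or $2\rho^-$.

In Step 3, either $\rho\le M$, or the loop of Step 2 has just ended and $\rho<2\rho^-$.

In Step 4, $r=\max\{0.1,\rho^-\}$ on the first pass and $r=10\rho^-$ afterwards. Hence $0.1\cdot10^j\le\rho\le\max\{10,1000\rho^-\}$.

For Step 5, observe that $s(\mu)=[I+\mu(A+\mu I)^{-1}]\,s(2\mu)$. The matrix in brackets is symmetric with eigenvalues in $[1,2]$, so

$$\|s(2\mu)\|\le\|s(\mu)\|\le2\|s(2\mu)\|.$$

These inequalities are also (48) and (40) in [1]. The right one gives $\rho\le4\rho^-$. Let $\bar\mu$ be the last value of $\mu$ in Step 4, so that $\bar\mu\ge0.1$ and $\rho(\bar\mu)\ge0.1$. The left one gives

$$\rho(2^{j+1}\bar\mu)\ge\frac{2^{j}\bar\mu}{3\|s(\bar\mu)\|}=\frac{2^{j}\rho(\bar\mu)}{1+\sigma/\bar\mu}\ge2^jc(\sigma).\qquad∎$$

## 5. Complexity results

The work per iteration will be bounded by the nondecreasing function

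$$N(\sigma)=2+3\left\lceil\big[\log_2(\kappa/c(\sigma))\big]_+\right\rceil.$$

The second assumption of [1] is needed only as one way of bounding $\sigma_k$.

**Assumption A2.** *There is $h_{\max}\ge0$ such that $\|H^k\|\le h_{\max}$ for all $k$.*

**Theorem 5.1.** *Suppose that Assumption A1 holds for Algorithm 3.1. Let $f_{\min}\in\mathbb{R}$ and $\varepsilon_g,\varepsilon_{\rm H}>0$.*

*(a) Every iteration terminates. Iteration $k$ uses one gradient, one Hessian, and at most $N(\sigma_k)$ new values of $f$.*

*(b) The estimates (6) and (7) hold for all $k$, and*

$$|K_g|\le\max\left\{1,\left\lfloor\frac{f(x^0)-f_{\min}}{\alpha(\varepsilon_g/\gamma_g)^{3/2}}\right\rfloor\right\},\qquad|K_{\rm H}|\le\max\left\{1,\left\lfloor\frac{f(x^0)-f_{\min}}{\alpha(\varepsilon_{\rm H}/\gamma_{\rm H})^{3}}\right\rfloor\right\}.$$

*(c) Some $k\le T:=|K_g|+|K_{\rm H}|+1$ satisfies*

$$f(x^k)\le f_{\min}\quad\text{or}\quad\big(\|g^k\|\le\varepsilon_g\ \text{ and }\ \lambda_{1,k}\ge-\varepsilon_{\rm H}\big). \tag{9}$$

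*(d) Suppose in addition that Assumption A2 holds, or that $f$ is bounded below by some $f_{\rm low}$. Set, respectively,*

$$\bar\sigma=h_{\max}\qquad\text{or}\qquad\bar\sigma=\gamma_{\rm H}\left(\frac{f(x^0)-f_{\rm low}}{2\alpha}\right)^{1/3}.$$

*Then each iteration uses at most $N(\bar\sigma)$ new values of $f$. Consequently, (9) is reached with $O(\varepsilon_g^{-3/2}+\varepsilon_{\rm H}^{-3})$ evaluations of $f$ and its derivatives.*

*Proof.* (a) By Lemmas 2.1, 4.1, and 4.2, trial $j$ of Step 2, 4, or 5 can be rejected only if $2^jc(\sigma_k)<\kappa$. Each of these three steps therefore has at most $\lceil[\log_2(\kappa/c(\sigma_k))]_+\rceil$ rejections. Step 5 ends only by acceptance, so some trial is accepted. Adding that trial and the trial of Step 3 gives $N(\sigma_k)$.

(b) By Lemmas 4.1 and 4.2, Algorithm 3.1 is an instance of Algorithm 2.1. By (a), Theorem 2.1 applies.

(c) If $k\ge1$ violates (9), then $k-1\in K_g$ or $k\in K_{\rm H}$. This cannot happen for all $k=1,\dots,T$.

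(d) We have $\sigma_k\le\bar\sigma$ for all $k$, by Assumption A2 in the first case and by (7) in the second. By (a), the first $T$ iterations use at most $1+TN(\bar\sigma)$ values of $f$, including $f(x^0)$. Finally, (b) bounds $T$. ∎

The argument for (c) also applies to each criterion separately. In the setting of (d), the first-order criterion alone costs $O(\varepsilon_g^{-3/2})$ evaluations, and the eigenvalue criterion alone costs $O(\varepsilon_{\rm H}^{-3})$.

**Corollary 5.1.** *If Assumption A1 holds and $f$ is bounded below, then $g^k\to0$ and $\sigma_k\to0$. Every limit point of $\{x^k\}$ therefore has zero gradient and a positive semidefinite Hessian.*

*Proof.* The left-hand side of (7) tends to zero, and $\nabla f$ and $\nabla^2f$ are continuous. ∎

**Remark 5.1.** In [1, Theorem 5.1] the bounds in (b) appear without the maximum with 1. The two versions agree whenever the floor is positive. When the floor is zero, the maximum cannot be dropped, because one step may jump far below $f_{\min}$.

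For example, take $f(x)=-x^2/2$ on $\mathbb{R}$ and $x^0=0$. Assumptions A1 and A2 hold, and $\sigma_0=1$, so $x^1\ne0$ by (6). Choose $\varepsilon_g<|x^1|$ and $\varepsilon_{\rm H}<1$. Then $0\in K_g\cap K_{\rm H}$ for every $f_{\min}<0$, yet both floors vanish when $f_{\min}$ is close to zero.

If $f_{\min}$ is a lower bound for $f$, then (7) can be summed over all of $K_g$ or $K_{\rm H}$, and the bounds hold without the maximum.

## 6. Final remarks

The complexity theorem of [1] follows from one rejection threshold and two growth estimates for the ratio $\rho$. Null steps and the hard case require no special complexity argument, since (2) and (5) never divide by $\|s\|$.

The shorter proof also gives somewhat more. The bound $N(h_{\max})$ is logarithmic in $h_{\max}$, whereas the bound in [1, Lemma 5.3] grows linearly in it. For objectives that are bounded below, Assumption A2 can be omitted. As in [1], the estimates count evaluations of $f$ and its derivatives, not the linear algebra needed to choose $\mu$ in Step 4. We have not revisited the local convergence results of [1]. For other regularized Newton methods with optimal or nearly optimal complexity, see [8, 10].
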